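# Universally maximum flow with piecewise-linear capacities: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *universally maximum flow* delivers to the sink, by every time $t\le T$, as much as any flow can deliver by that time. For networks with zero transit times and piecewise-constant arc and node capacities, Ogier and Fleischer compute such a flow in polynomial time. We determine the complexity when arc capacities are piecewise linear and node capacities remain piecewise constant. Suppose that within each piece only source and sink arcs vary, with all source arcs moving in one direction and all sink arcs in the other. The direction may change from piece to piece. We show that a universally maximum flow can then be computed exactly in polynomial time. If any other pattern of increasing and decreasing source, sink and inner arcs is permitted, then deciding whether a given amount can reach the sink by time $T$ is PSPACE-complete for binary data, even with a single piece. For the same patterns, the problem is coNP-complete with unlimited storage and #P-hard with no storage.

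## 1 Introduction

Dynamic network flows, introduced by Ford and Fulkerson [9], describe how a commodity moves through a network over time. The capacity of an arc limits the rate of flow on it, and the capacity of a node limits the amount stored there. A flow is *universally maximum* if it is a maximum flow for all deadlines at once. Minieka [16] and Wilkinson [24] constructed such flows for networks that do not change over time.

Anderson, Nash, and Philpott [1] posed the maximum flow problem in continuous time, with zero transit times, storage, and time-varying capacities. They proved a max flow-min cut theorem, which Philpott [19] extended to networks with transit times. For zero transit times and piecewise-constant capacities, Ogier [18] gave a polynomial time algorithm for universally maximum flow. Fleischer [8] reduced its run time to $O(k^2mn\log(kn^2/m))$ for $n$ nodes, $m$ arcs, and $k$ pieces.

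Later complexity results also concern piecewise-constant capacities. Bläsius, Feilhauer, and Westenfelder [2] prove NP-hardness with nonzero transit times and no storage, by encoding numbers in the transit times. Chawla and Sheridan [5] give a fast algorithm for uniform transit times and unlimited storage.

The algorithms of Ogier and Fleischer rest on the fact that a flow can be averaged over an interval on which the capacities are constant. This turns the problem for one deadline into a flow problem on $k$ copies of the network. Averaging fails once capacities change linearly. To our knowledge, the complexity of the problem of Anderson, Nash, and Philpott has remained open in this case.

We show that the answer is governed by the condition that Gallo, Grigoriadis, and Tarjan [10] impose on parametric flows, whose algorithm Fleischer used to obtain her speedup. Call a piece *rising* if, within it, source arcs have nondecreasing capacities, sink arcs have nonincreasing capacities, and all other capacities are constant. Call it *falling* if the same holds with the two directions exchanged. All capacities may jump arbitrarily between pieces.

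The contributions of this paper are the two halves of a dichotomy.

a) If every piece is rising or falling, a universally maximum flow can be computed exactly in polynomial time, for arbitrary piecewise-constant node capacities (Theorem 2.6). This includes the networks of [8, 18]. It also includes those networks when supply rates at any number of nodes are proportional to a common piecewise-linear profile.

b) Classify each nonconstant arc by its position (source, sink, or inner) and its direction (increasing or decreasing). Any set of permitted types that is not covered by a) makes the maximum flow problem PSPACE-complete, already for one piece. The problem is coNP-complete if all storage is unlimited, and #P-hard if there is none (Theorem 3.1).

The algorithm uses submodular function minimization, and does not improve on [8] for piecewise-constant data. The reductions use large numbers written in binary, and do not rule out approximation by discretizing time.

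Several ideas are borrowed. Hoppe and Tardos [14] described dynamic flows by a submodular function on terminals, and Schlöter and Skutella [20] obtained flows as convex combinations of lexicographic flows. Han, Gómez, and Pang [13] similarly eliminate continuous variables to reach a submodular set function. Our monotonicity arguments are in the style of Topkis [22] and Granot et al. [12]. The new step in a) is that two terminals per node and piece capture the storage constraints at all times.

Carstensen [4] and Mulmuley [17] built parametric networks with exponentially many minimum cuts, and the doubling in Lemma 3.4 is in that spirit. Many cuts alone do not explain b), since with unlimited storage a minimum dynamic cut changes at most $n$ times. The new step in b) is a four-node gadget that takes the minimum of two values when its nodes can store flow, and their sum when they cannot.

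### 1.1 The model

The network $\mathcal N$ has a source $s$, a sink $d$, a set $V$ of $n$ other nodes, and $m$ arcs. Each arc is a *source arc* $(s,v)$, a *sink arc* $(v,d)$, or an *inner arc* $(v,w)$, where $v,w\in V$. Times $0=t_0<\dots<t_k=T$ define the *pieces* $I_i=(t_{i-1},t_i]$.

On each piece, the capacity $u_e(t)$ of arc $e$ is a nonnegative affine function. The capacity $b_v(t)\in[0,\infty]$ of node $v$ is constant in the interior of each piece. At $t_i$ it equals the smaller of the adjacent values, which is no restriction because stored amounts are continuous. All finite data are rational. Fix a rational $\Lambda$ that exceeds both $\sup_t\sum_e u_e(t)$ and $\int_0^T\sum_eu_e(t)\,dt$.

A *flow* with time bound $\tau$ consists of measurable functions $0\le x_e\le u_e$ on $(0,\tau]$ such that
$$p_v(t):=\int_0^t\Big(\sum_{e\text{ enters }v}x_e-\sum_{e\text{ leaves }v}x_e\Big)$$
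satisfies $0\le p_v(t)\le b_v(t)$ for all $v\in V$ and $t\le\tau$. The flow is *complete* if $p(\tau)=0$. Let $\mathrm{val}_t(x)$ be the amount that enters $d$ by time $t$, and let $M(\tau)$ be the supremum of $\mathrm{val}_\tau(x)$. A flow with time bound $T$ is *universally maximum* if $\mathrm{val}_\tau(x)=M(\tau)$ for all $\tau\le T$.

Irrational times cannot be avoided. Suppose a single node receives and stores one unit during $(0,1]$, and then drains through a sink arc of capacity $t-1$. A universally maximum flow empties it at time $1+\sqrt2$.

For $S\subseteq V$, let $c_t(S)$ be the capacity at time $t$ of the arcs leaving $S\cup\{s\}$. A *dynamic cut* with time bound $\tau$ is a left-continuous step function $S:(0,\tau]\to2^V$ with finitely many steps. Note that $S(t)$ is the source side. Node $v$ *departs* at time $t\in(0,\tau)$ if $v\in S(t)\setminus S(t+)$, and *joins* if $v\in S(t+)\setminus S(t)$. The capacity of $S$ is
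$$w_\tau(S):=\int_0^\tau c_t(S(t))\,dt+\sum_{0<t<\tau}\ \sum_{v\text{ departs at }t}b_v(t).$$
The following form of the theorem of [1] has a short proof for our data.

**Lemma 1.1** *$M(\tau)=\inf_S w_\tau(S)$. If $\mathrm{val}_\tau(x)=w_\tau(S)$, then*

*(i) for almost all $t$, the arcs leaving $S(t)\cup\{s\}$ are saturated and the arcs entering it are empty;*

*(ii) $p_v(t)=b_v(t)$ when $v$ departs, and $p_v(t)=0$ when $v$ joins.*

*Proof:* The arrival rate at $d$ equals the net flow out of $S(t)\cup\{s\}$ minus $\sum_{v\notin S(t)}\dot p_v(t)$. Integrate this identity. A maximal interval $(\alpha,\beta]$ on which $v\notin S(t)$ contributes $p_v(\alpha)-p_v(\beta)$. This is at most $b_v(\alpha)$, and at most $0$ if $\alpha=0$. Hence $\mathrm{val}_\tau(x)\le w_\tau(S)$, and equality implies (i) and (ii).

For the reverse inequality, divide the pieces into intervals of length at most $\epsilon$, and replace each arc capacity by its infimum on each interval. The resulting finite time-expanded network has a flow and a cut of equal value. Sending that flow at a constant rate in each interval gives a flow in $\mathcal N$. The cut is a dynamic cut whose true capacity is larger by $O(\epsilon)$. ∎

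We call $S$ *$\tau$-minimum* if its restriction to $(0,\tau]$ has capacity $M(\tau)$.

**Lemma 1.2** *(i) $M(\tau)\le M(\sigma)+\Lambda(\tau-\sigma)$ for $\sigma<\tau$.*

*(ii) If $S$ is $\tau$-minimum, then $c_\tau(B)\ge c_\tau(S(\tau))$ for every $B\supseteq S(\tau)$.*

*Proof:* For (i), restrict a flow to $(0,\sigma]$. If (ii) fails, replace $S$ by $B$ on a short interval $(\tau-\epsilon,\tau]$. This lowers the integral and adds no departure. ∎

## 2 A Polynomial Algorithm

In this section every piece is rising or falling. A piece on which all capacities are constant is regarded as rising. No node ever holds more than $\Lambda$, so we replace $b_v$ by $\min(b_v,\Lambda)$. After reviewing the tools we need, we solve the problem for one time bound and then for all of them.

### 2.1 Submodular functions and lexicographic flows

Let $F$ be a submodular function on the subsets of a finite set $Z$, with $F(\emptyset)=0$. Iwata's algorithm [15] minimizes $F$ using a number of evaluations, additions, subtractions, and comparisons that is polynomial in $|Z|$. It performs no other operation on values of $F$.

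The *base polytope* of $F$ consists of the vectors $z$ with $z(Z)=F(Z)$ and $z(X)\le F(X)$ for all $X\subseteq Z$. For a linear order $\pi$ of $Z$, the *greedy vector* $z^\pi$ is defined by $z^\pi(X)=F(X)$ for all prefixes $X$ of $\pi$. The greedy vectors are the vertices of the base polytope [6].

A point $z$ of the base polytope can be written in polynomial time as a convex combination of at most $|Z|$ greedy vectors. Take a greedy vector in the smallest face containing the current point, move away from it until a smaller face is reached, and repeat. The greedy vector comes from a maximal chain of tight sets, which is found by submodular minimization. Each move is a line search, and takes $O(|Z|^2)$ minimizations [11]. Each point obtained is determined by a linear system formed from $z$, the earlier greedy vectors, and the tight sets, so its encoding length stays polynomial.

Now consider a static network on $V\cup Z$ with cut function $\gamma$, and put
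$$g(X):=\min_{S\subseteq V}\gamma(X\cup S)\qquad(X\subseteq Z).$$
This function is submodular, and $g(\emptyset)=g(Z)=0$. For every order $\pi$ there is a *lexicographic flow* (cf. [16]). It conserves flow at $V$, and its net flow out of each prefix $X$ is $g(X)$. To compute it, take the prefixes in increasing order, and for each one augment maximally from $X$ to $Z\setminus X$. No residual arc leaves the minimum cut of an earlier prefix, so later augmenting paths avoid the source side of that cut.

### 2.2 A single time bound

Fix $\tau\in I_\kappa$. For each $v\in V$ and $i\le\kappa$, create two *ports*. The port $v_i^-$ represents withdrawals from the storage at $v$ during piece $i$, and $v_i^+$ represents deposits. Let $Z$ consist of $s$, $d$, and all ports.

For $t\in I_i$, let $\mathcal N(t)$ be the static network on $V\cup Z$ that has the arcs of $\mathcal N$ with capacities $u(t)$, and arcs $(v_i^-,v)$ and $(v,v_i^+)$ of capacity $\Lambda$ for all $v$. Write $\gamma_t$ and $g_t$ for its functions $\gamma$ and $g$.

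We also define a *holdover network* $H$ on $Z$, whose capacities are amounts rather than rates. For each $v$ it has the following arcs.

- If piece $i$ is rising, there is an arc $(v_i^-,v_i^+)$ of capacity $\Lambda$. We call $v_i^-$ the *first* port and $v_i^+$ the *last* port of the piece.
- If piece $i$ is falling, there is an arc $(v_i^-,v_i^+)$ of capacity $\Lambda$, and a *storage arc* $(v_i^+,v_i^-)$ whose capacity is the value of $b_v$ inside the piece. Here $v_i^+$ is first and $v_i^-$ is last.
- For $i<\kappa$, a *link* of capacity $b_v(t_i)$ goes from the last port of piece $i$ to the first port of piece $i+1$.

Let $h$ be the cut function of $H$, and define
$$F_\tau(X):=h(X)+\int_0^\tau g_t(X)\,dt\qquad(X\subseteq Z).$$
This function is nonnegative and submodular, and it vanishes on $\emptyset$ and $Z$.

**Lemma 2.1** *Let $X\subseteq X'\subseteq Z$ agree on $\{s,d\}$. On a rising piece, $g_t(X')-g_t(X)$ is nonincreasing in $t$, and the largest set $S$ attaining $g_t(X)$ grows with $t$. On a falling piece both directions are reversed.*

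*Proof:* Consider a rising piece. If two nested subsets of $V\cup Z$ agree on $\{s,d\}$, the larger one cuts a subset of the source arcs and a superset of the sink arcs cut by the smaller one. So its capacity minus that of the smaller one is nonincreasing in time.

Let $t<t'$. Let $Y$ and $Y'$ be subsets of $V\cup Z$ attaining $g_{t'}(X)$ and $g_t(X')$. By the preceding remark and submodularity,
$$\begin{aligned}
g_{t'}(X')+g_t(X)&\le\gamma_{t'}(Y\cup Y')+\gamma_t(Y\cap Y')\\
&\le\gamma_{t'}(Y)+\gamma_t(Y\cup Y')-\gamma_t(Y)+\gamma_t(Y\cap Y')\\
&\le\gamma_{t'}(Y)+\gamma_t(Y')=g_{t'}(X)+g_t(X').
\end{aligned}$$
This is the first claim. When $X=X'$, equality holds throughout, so $Y\cup Y'$ is optimal at $t'$. This gives the second claim. For a falling piece, reverse time. ∎

Thus $g_t(X)$ is piecewise linear, with at most $n$ breakpoints inside each piece. These are rational and can be found by a parametric cut computation [7, 10]. So $F_\tau$ can be evaluated in polynomial time.

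A *separator* is a set $X\subseteq Z$ with $s\in X$ and $d\notin X$. Put
$$L_i(X):=\{v:v_i^-\in X\},\qquad U_i(X):=\{v:v_i^+\in X\}.$$
The separator is *proper* if $L_i(X)\subseteq U_i(X)$ for all $i$. Since $F_\tau(\{s\})<\Lambda$, every separator that minimizes $F_\tau$ among separators is proper. For a proper separator, the choice of $\Lambda$ gives
$$g_t(X)=\min\{c_t(S):L_i(X)\subseteq S\subseteq U_i(X)\}\qquad(t\in I_i).\tag{1}$$
Let $S_X(t)$ be the largest minimizer in (1), replaced by its left limit at the finitely many times where it changes. By continuity, $S_X(t)$ is a minimizer for every $t$. It grows on rising pieces and shrinks on falling pieces. It does not depend on the choice of $\tau$ within $I_\kappa$.

**Lemma 2.2** *$w_\tau(S_X)\le F_\tau(X)$ for every proper separator $X$.*

*Proof:* The two integrals are equal, so we must charge the departures to arcs of $H$ that leave $X$. Suppose $v$ departs at $t\in I_i$, and let $I_j$ be the piece containing the times just after $t$. Either $j=i$ and this piece is falling, or $j=i+1$ and $t=t_i$. By (1), $v_i^+\in X$ and $v_j^-\notin X$.

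There is a path in $H$ from $v_i^+$ to $v_j^-$. It uses the link at $t_i$ if $j=i+1$, and otherwise only storage arcs of falling pieces whose closures contain $t$. All its arcs have capacity at least $b_v(t)$, and one of them leaves $X$. Charge that arc. A node departs at most once in the closure of a falling piece, so no arc is charged twice. ∎

The network $H$ constrains only the total deposit and the total withdrawal in each piece. The next lemma shows that this is enough to keep the storage feasible at every moment.

**Lemma 2.3** *Let $\nu$ be the minimum of $F_\tau$ over separators. A complete, piecewise-linear flow with time bound $\tau$ and value $\nu$ can be computed in polynomial time.*

*Proof:* Let $z$ have entry $\nu$ at $s$, entry $-\nu$ at $d$, and entry $0$ at all ports. It lies in the base polytope of $F_\tau$. Write it as a convex combination $z=\sum_\pi\lambda_\pi z^\pi$.

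For each order $\pi$ that occurs, let $f^\pi(t)$ be a lexicographic flow in $\mathcal N(t)$. We choose it piecewise linear, as follows. Divide each piece at the breakpoints of $g_t(X)$ for all prefixes $X$. Compute lexicographic flows at both ends of each resulting interval, using the limiting capacities, and interpolate.

Let $\varphi^\pi$ be the flow in $H$ that saturates the arcs going forward in $\pi$ and leaves the other arcs empty. Its net flow out of a prefix $X$ is $h(X)$. Hence $\varphi^\pi+\int_0^\tau f^\pi$ has net outflow vector $z^\pi$ on $Z$.

Put $f=\sum\lambda_\pi f^\pi$ and $\varphi=\sum\lambda_\pi\varphi^\pi$. Then $\varphi+\int_0^\tau f$ conserves flow at every port and delivers $\nu$ to $d$. Let $x$ be the restriction of $f$ to the arcs of $\mathcal N$. It obeys the arc capacities, and on piece $i$ its storage function satisfies
$$\dot p_v(t)=f_{(v,v_i^+)}(t)-f_{(v_i^-,v)}(t).\tag{2}$$

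Summing the conservation equations of the ports of $v$ in the first $i$ pieces shows that $p_v(t_i)$ is the flow on the link at $t_i$, for $i<\kappa$. So $0\le p_v(t_i)\le b_v(t_i)$. Summing over all ports of $v$ gives $p_v(\tau)=0$. It remains to check the interior of each piece, where the last piece is cut off at $\tau$.

The net outflow of a port in $f^\pi(t)$ has the form $g_t(X')-g_t(X)$, where $X$ and $X'$ are consecutive prefixes that differ by that port. By Lemma 2.1 and (2), $p_v$ is therefore *convex on each rising piece and concave on each falling piece*.

On a rising piece, convexity and the bounds at the endpoints give $p_v\le b_v$. Conservation at $v_i^-$ shows that the total flow on $(v_i^-,v)$ is at most $p_v(t_{i-1})$. Hence $p_v\ge0$.

On a falling piece, concavity gives $p_v\ge0$. Conservation at $v_i^+$ shows that $p_v(t_{i-1})$ plus the total flow on $(v,v_i^+)$ is at most the capacity of the storage arc. Hence $p_v\le b_v$. ∎

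Lemmas 1.1, 2.2, and 2.3 give the following.

**Corollary 2.4** *$M(\tau)$ is the minimum of $F_\tau$ over separators. If $X$ attains this minimum, then $S_X$ is $\tau$-minimum.* ∎

### 2.3 All time bounds

While $\tau$ ranges over one piece $I_\kappa$, the set $Z$ and the network $H$ stay fixed. If this piece is rising, no arc leaves a port $v_\kappa^+$, so adding such a port to $X$ cannot increase $F_\tau(X)$. In that case we consider only separators with $U_\kappa(X)=V$. Subject to this convention, call a separator *$\tau$-optimal* if it minimizes $F_\tau$.

**Lemma 2.5** *Let $\sigma<\tau$ lie in $I_\kappa$. If $X$ is $\sigma$-optimal and $Y$ is $\tau$-optimal, then $X\cup Y$ is $\sigma$-optimal and $X\cap Y$ is $\tau$-optimal. A separator that is optimal at both $\sigma$ and $\tau$ is optimal throughout $[\sigma,\tau]$.*

*Proof:* We first show that
$$g_t(X\cap Y)\le g_t(Y)\qquad(\sigma<t\le\tau).\tag{3}$$
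If the piece is rising, this follows from (1), because both upper bounds equal $V$.

Suppose the piece is falling, and put $A=S_X(\sigma)$ and $B=S_Y(t)$. Lemma 1.2 gives $c_\sigma(A\cup B)\ge c_\sigma(A)$. Since the piece is falling, also $c_t(A\cup B)\ge c_t(A)$. By submodularity, $c_t(A\cap B)\le c_t(B)$. The set $A\cap B$ is feasible in (1) for $X\cap Y$, which proves (3).

Adding the integral of (3) to the submodular inequality for $F_\sigma$ yields
$$F_\sigma(X\cup Y)+F_\tau(X\cap Y)\le F_\sigma(X)+F_\tau(Y).$$
This proves the first statement.

Finally, let $X$ be optimal at $\sigma$ and $\tau$, and let $W$ be optimal at $\rho\in(\sigma,\tau)$. By the first statement, $W\cap X$ is $\rho$-optimal, and so is $(W\cap X)\cup X=X$. ∎

**Theorem 2.6** *If every piece is rising or falling, a piecewise-linear universally maximum flow can be constructed in polynomial time. The number of arithmetic operations, comparisons, and square roots is polynomial in $n$, $m$, and $k$. All numbers that occur are algebraic of degree at most four and have polynomial encoding length.*

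*Proof:* Step 1 divides $(0,T]$ into polynomially many intervals, on each of which a single dynamic cut is minimum. Like [18], it uses the intersection search of Eisner and Severance [7], but Lemma 2.5 takes the place of concavity. Step 2 joins flows along these cuts, adapting the construction in [18].

**Step 1: Computing the cuts.** Fix a piece $I_\kappa$ and put $\theta=t_{\kappa-1}$. For $\tau$ slightly larger than $\theta$, each $F_\tau(X)$ is a polynomial of degree at most two in $\tau-\theta$. Run Iwata's algorithm on these polynomials, deciding each comparison by the sign of the lowest nonzero coefficient. Let $X$ be its output.

Choose a rational $\sigma\in(\theta,t_\kappa)$ such that $(\theta,\sigma]$ contains no breakpoint of an evaluated function and no root of a nonzero polynomial whose sign was tested. Then $X$ is optimal throughout $(\theta,\sigma]$. Next compute a $t_\kappa$-optimal separator $Y$, and replace it by $X\cap Y$.

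We now search recursively, starting with $[\sigma,t_\kappa]$. A call receives an interval $[\sigma,\tau]$, a $\sigma$-optimal $X$, and a $\tau$-optimal $Y\subseteq X$. If either set is optimal at both ends, it is optimal on the whole interval, and the call ends.

Otherwise $F_\rho(X)-F_\rho(Y)$ is negative at $\rho=\sigma$ and positive at $\rho=\tau$. It is an explicit continuous, piecewise-quadratic function of $\rho$. Let $\rho$ be its first zero in $(\sigma,\tau)$. Compute a $\rho$-optimal $W$, and replace it by $(W\cap X)\cup Y$, which is still $\rho$-optimal. There are two cases.

- If $F_\rho(W)=F_\rho(X)$, then $X$ is optimal on $[\sigma,\rho]$ and $Y$ is optimal on $[\rho,\tau]$. The call ends.
- Otherwise $Y\subsetneq W\subsetneq X$, and we recurse on $[\sigma,\rho]$ and $[\rho,\tau]$.

The sets passed to the calls form a chain, so there are $O(|Z|)=O(nk)$ calls per piece.

Altogether we obtain times $0=\tau_0<\dots<\tau_q=T$ that include all $t_i$, with $q=O(nk^2)$. We also obtain dynamic cuts $S^j$ that are $\rho$-minimum for all $\rho\in(\tau_{j-1},\tau_j]$. The cut $S^j$ is $\tau_{j-1}$-minimum as well. Indeed, $w_{\tau_{j-1}}(S^j)\le w_\rho(S^j)=M(\rho)$, and we may let $\rho$ decrease to $\tau_{j-1}$ and apply Lemma 1.2(i).

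**Step 2: Computing the flow.** Write $\sigma=\tau_{j-1}$, $\tau=\tau_j$, and $S=S^j$. Suppose that $x$ is a complete flow with time bound $\sigma$, and that $\mathrm{val}_\rho(x)=M(\rho)$ for all $\rho\le\sigma$. This is vacuous for $j=1$. We construct a flow with the same properties for the time bound $\tau$.

Since $w_\rho(S)=M(\rho)$ on $[\sigma,\tau]$, and $M$ has no upward jump,
$$b_v(t)=0\quad\text{whenever }v\text{ departs at a time }t\in[\sigma,\tau).\tag{4}$$

For $t\in(\sigma,\tau]$, contract $S(t)\cup\{s\}$ to a single source. By Lemma 1.2(ii), there is a static flow in the contracted network that saturates the arcs leaving this source, uses no arc entering it, and conserves flow at $V\setminus S(t)$. By continuity, such a flow also exists at the left end of each interval on which $S$ is constant. Interpolation therefore gives a piecewise-linear choice.

Use these static flows to extend $x$ to $(\sigma,\tau]$ on the arcs that have an end outside $S(t)\cup\{s\}$. Extend its storage function $p$ by zero.

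Let $x'$ be a complete flow of value $M(\tau)$ from Lemma 2.3, with storage function $p'$. Define
$$x''_e(t):=\begin{cases}x'_e(t)&\text{if both ends of }e\text{ lie in }S(t)\cup\{s\},\\ x_e(t)&\text{otherwise.}\end{cases}$$
By Lemma 1.1(i) and the construction, $x$ and $x'$ agree almost everywhere on the arcs that cross the cut. So the net inflow of $x''$ at $v$ is $\dot p'_v$ while $v\in S(t)$, and is $\dot p_v$ otherwise.

Moreover, $p_v(t)=p'_v(t)$ whenever $v$ joins or departs. For $t<\sigma$ this follows from Lemma 1.1(ii), applied to both flows. For $t\ge\sigma$ both values are zero, by Lemma 1.1(ii) and (4). Hence $x''$ stores $p'_v(t)$ at $v$ when $v\in S(t)$, and $p_v(t)$ otherwise. In particular, $x''$ is feasible and complete.

On sink arcs, $x''$ equals $x$. So its value is unchanged up to time $\sigma$. For $\rho\in(\sigma,\tau]$, equation (4) gives
$$\mathrm{val}_\rho(x'')=M(\sigma)+\int_\sigma^\rho c_t(S(t))\,dt=w_\rho(S)=M(\rho).$$
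After $q$ rounds we have a universally maximum flow.

Each round adds polynomially many breakpoints and only copies linear segments from earlier rounds. Each $\tau_j$ is rational or is a root of a rational quadratic determined by two separators, and has polynomial encoding length. No computation involves more than two such roots at once. This proves the complexity statements. ∎

## 3 Hardness of the Remaining Patterns

On a given piece, a nonconstant arc has one of six *types*: it is a source, sink, or inner arc, and it is increasing or decreasing. A set $P$ of types is *monotone* if it is contained in
$$\{\text{source increasing},\ \text{sink decreasing}\}\quad\text{or in}\quad\{\text{source decreasing},\ \text{sink increasing}\}.$$
Theorem 2.6 covers every monotone set of types.

**Theorem 3.1** *Let $P$ be a set of types that is not monotone. Consider the problem of deciding whether $M(T)\ge K$, given a rational $K$ and a network whose nonconstant arcs have types in $P$.*

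*(a) The problem is PSPACE-complete.*

*(b) If all node capacities are infinite, it is coNP-complete.*

*(c) If all node capacities are zero, it is #P-hard under Turing reductions.*

*All three lower bounds hold with $k=1$.*

We work with cuts. We first put the minimum cut problem in a form that can be shifted in time, and then describe two operations on such problems. The theorem is proved in Section 3.3.

### 3.1 Affine systems

An *affine system* $\Sigma$ has a set $V$ of at least two nodes, with constant arc capacities $u_{vw}\in[0,\infty]$ and constant node capacities $b_v\in[0,\infty]$. Each node has a nonzero integer $a_v$ and a rational $\beta_v$, and $\sum_v\beta_v=0$. Some nodes with $a_v>0$ are designated *base nodes*. Put
$$A^+=\sum_{a_v>0}a_v,\qquad A^-=\sum_{a_v<0}|a_v|,\qquad A=A^+-A^-,\qquad R=2|V|+\sum_v|\beta_v|.$$

A *state* is a vector $y\in\{0,1\}^V$, the indicator of a source side. We require that $A\ge1$, and that
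$$1\le a\cdot y\le A-1\quad\text{for every state }y\notin\{\mathbf 0,\mathbf 1\}\text{ that cuts no infinite arc}.\tag{5}$$

A vector $\ell$ is *admissible* if it is supported on the base nodes, its entries sum to zero, and they lie in $[-2,2]$. For such $\ell$, let
$$e_t^\ell(y):=\sum_{(v,w)}u_{vw}(y_v-y_w)^++\sum_v(\beta_v+\ell_v-a_vt)\,y_v,$$
where $\infty\cdot0=0$. Thus $e^\ell_t(\mathbf 0)=0$ and $e^\ell_t(\mathbf 1)=-At$.

A *trajectory* is a left-continuous step function $y:\mathbb R\to\{0,1\}^V$ with finitely many steps that starts at $\mathbf 0$ and ends at $\mathbf 1$. Its cost is
$$E^\ell(y):=\int_{\mathbb R}\big(e_t^\ell(y(t))+At^+\big)\,dt+\sum_vb_v\cdot(\text{number of departures of }v).$$
Let $\mathrm{opt}(\Sigma,\ell)$ be the infimum of these costs.

The integrand vanishes if $y=\mathbf 0$ and $t\le0$, or if $y=\mathbf 1$ and $t\ge0$. In all other cases, (5) gives
$$e_t^\ell(y)+At^+\ge|t|-R.\tag{6}$$
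So the integral is always at least $-R^2$. Also, setting $y=\mathbf 0$ up to time $-R$ and $y=\mathbf 1$ after time $R$ never increases the cost. We call trajectories of this form *confined*.

**Lemma 3.2** *Let $P$ be a set of types that is not monotone. Given $\Sigma$ and a rational admissible $\ell$, one can construct in polynomial time a rational $\omega$ and a network with one piece and types in $P$ such that $M(T)=\mathrm{opt}(\Sigma,\ell)+\omega$. Every node capacity of the network is a node capacity of $\Sigma$.*

*Proof:* Use the time interval $(-R,R]$, translated afterwards to start at $0$. Keep the arcs and nodes of $\Sigma$, and add source and sink arcs with nonnegative affine capacities satisfying
$$u_{sv}(t)-u_{vd}(t)=a_vt-\beta_v-\ell_v.$$
Only one of the two arcs at $v$ needs to vary. If $a_v>0$, it can be an increasing source arc or a decreasing sink arc. If $a_v<0$, it can be a decreasing source arc or an increasing sink arc.

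If $P$ contains no inner type, it contains one type from each of these two pairs, and we use those. If $P$ contains an inner type, we choose all varying arcs to have its direction. We then make $s$ and $d$ ordinary nodes, with any node capacity of $\Sigma$, and attach a new source and sink to them by infinite arcs.

For a cut that contains no infinite arc, the capacity at time $t$ is $e_t^\ell(y)+\sum_vu_{sv}(t)$. Dynamic cuts that avoid infinite arcs therefore correspond to confined trajectories that avoid them. Capacity exceeds cost by
$$\omega=\int_{-R}^R\Big(\sum_vu_{sv}(t)-At^+\Big)dt.$$

Finally, give each infinite arc a constant capacity that exceeds the sum of all finite arc capacities at all times. Suppose a dynamic cut contains such arcs during some maximal time interval. On that interval, use instead the set from an adjacent interval. If there is no adjacent interval, use any fixed set that avoids these arcs. This lowers the integral and does not increase the number of departures of any node. So the infimum is unchanged, and Lemma 1.1 completes the proof. ∎

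### 3.2 Taking minima and sums

Given $\Sigma$, an admissible vector $\eta$, and a positive integer $\zeta$, set
$$\delta=2(|V|+1)R,\qquad\Delta=\delta A^+,\qquad\mu=2A^-+1.$$
We form a system $\Sigma'$ with the same base nodes by adding four nodes:

| node | $l$ | $z$ | $r$ | $o$ |
|---|---|---|---|---|
| $a$ | $2\zeta$ | $-\zeta$ | $2\zeta$ | $\mu$ |
| $\beta$ | $-4\zeta\Delta$ | $0$ | $4\zeta\Delta$ | $0$ |

Infinite arcs $(r,z)$ and $(z,l)$ enforce $y_r\le y_z\le y_l$. Each old node with $a_v>0$ is joined to $z$ in both directions, with capacity $\delta a_v+\eta_v\ge0$. Each old node with $a_v<0$ is joined to $o$ in both directions, with capacity $\delta|a_v|$.

The triple $(l,z,r)$ contributes $0$, $2\zeta$, $\zeta$, or $3\zeta$ to $a\cdot y$. The extreme values occur only when its three entries are equal, so $\Sigma'$ satisfies (5).

Below, primes refer to $\Sigma'$, and $y$ denotes the state of the old nodes. The arcs between old and new nodes contribute
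$$C=\sum_{a_v>0}(\delta a_v+\eta_v)\,|y_v-y_z|+\sum_{a_v<0}\delta|a_v|\,|y_v-y_o|.$$
For each sign $\xi=\pm1$, use $|y_v-y_z|\ge\xi(y_v-y_z)$ and $|y_v-y_o|\ge\xi(y_o-y_v)$. Since the entries of $\eta$ sum to zero, this gives
$$e_t^\ell(y)+C\ \ge\ e_{t-\xi\delta}^{\ell+\xi\eta}(y)-\xi\Delta\,y_z+\xi\delta A^-y_o.\tag{7}$$
Equality holds for $\xi=1$ if $y_z\le y_v\le y_o$ for all old nodes $v$. It holds for $\xi=-1$ if $y_o\le y_v\le y_z$ for all old nodes $v$. Thus the new nodes can shift $\Sigma$ by $\pm\delta$ in time while changing $\ell$ by $\pm\eta$.

In the next two lemmas, $\ell$ is any vector such that $\ell+\eta$ and $\ell-\eta$ are admissible. The symbol $\gamma$ denotes a rational that does not depend on $\ell$ and is computable in polynomial time.

**Lemma 3.3** *Let $\zeta=1$, and give each new node a capacity of at least $(R')^2$, possibly infinite. Then*
$$\mathrm{opt}(\Sigma',\ell)=\min\{\mathrm{opt}(\Sigma,\ell-\eta),\ \mathrm{opt}(\Sigma,\ell+\eta)\}+\gamma.$$

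*Proof:* By (6), a trajectory in which a new node departs has nonnegative cost. The trajectory that jumps from $\mathbf 0$ to $\mathbf 1$ at time $0$ has cost zero. We may therefore assume that each new node $v$ joins once, at a time $\alpha_v$, and never departs. Finite cost requires $\alpha_l\le\alpha_z\le\alpha_r$.

Choose $\xi$ so that $\xi\alpha_z=|\alpha_z|$. Apply (7), and integrate over $[-\Theta,\Theta]$ for large $\Theta$. The old nodes, including their departures, contribute
$$E^{\ell+\xi\eta}(\tilde y)-\tfrac12A(\Theta-\xi\delta)^2,\qquad\text{where }\tilde y(t)=y(t+\xi\delta).$$
A new node whose coefficient is now $\tilde\beta_v-a_vt$ contributes
$$\tilde\beta_v(\Theta-\alpha_v)-\tfrac12a_v(\Theta^2-\alpha_v^2).$$
Here $\tilde\beta_l=-4\Delta$, $\tilde\beta_r=4\Delta$, $\tilde\beta_z=-\xi\Delta$, and $\tilde\beta_o=\xi\delta A^-$. These four numbers sum to $-\xi\delta A$. The term $A't^+$ contributes $\frac12A'\Theta^2$.

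All terms involving $\Theta$ cancel. The cost is therefore at least
$$\begin{aligned}
E^{\ell+\xi\eta}(\tilde y)&-\tfrac12A\delta^2-8\Delta^2+\Big[\tfrac12\mu\alpha_o^2-\xi\delta A^-\alpha_o\Big]\\
&+\Big[\Delta|\alpha_z|-\tfrac12\alpha_z^2+(\alpha_l+2\Delta)^2+(\alpha_r-2\Delta)^2\Big].
\end{aligned}$$

The first bracket has minimum $-(\delta A^-)^2/(2\mu)$, attained at $\alpha_o=\xi\delta A^-/\mu$.

The second bracket is nonnegative if $|\alpha_z|\le2\Delta$. Otherwise, since $\alpha_l\le\alpha_z\le\alpha_r$, it is at least
$$\Delta|\alpha_z|-\tfrac12\alpha_z^2+(|\alpha_z|-2\Delta)^2=\tfrac12(|\alpha_z|-3\Delta)^2-\tfrac12\Delta^2.$$
Its minimum is thus $-\Delta^2/2$. For $\xi=1$ this is attained at $(\alpha_l,\alpha_z,\alpha_r)=(-2\Delta,3\Delta,3\Delta)$, and for $\xi=-1$ at $(-3\Delta,-3\Delta,2\Delta)$. This proves the lower bound, with
$$\gamma=-\tfrac12A\delta^2-\tfrac{17}2\Delta^2-\frac{(\delta A^-)^2}{2\mu}.$$

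Conversely, take either sign $\xi$ and use these minimizing times. Let the old nodes follow a confined trajectory shifted by $\xi\delta$. They change only at times $t$ with $\delta/2\le\xi t\le3\delta/2$, while $\xi\alpha_o<\delta/2$ and $\xi\alpha_z\ge3\delta$. So (7) holds with equality at all times. Taking the infimum over confined trajectories gives the upper bound. ∎

If the new nodes have no storage, $z$ can change sides freely. The old system then runs twice, once with each sign.

**Lemma 3.4** *Suppose $b_v\le R^2$ for all old nodes. Let $\zeta=2A^++\mu$, and give the new nodes capacity zero. Then*
$$\mathrm{opt}(\Sigma',\ell)=\mathrm{opt}(\Sigma,\ell-\eta)+\mathrm{opt}(\Sigma,\ell+\eta)+\gamma.$$

*Proof:* Since the new nodes depart at no cost, we can minimize over their states separately at each time. Let $\Phi_t(y)$ be the resulting minimum of $e'^{\,\ell}_t$. Define a reference trajectory $y^\circ$ for the old nodes that equals $\mathbf 0,\mathbf 1,\mathbf 0,\mathbf 1$ on the four intervals determined by the times $-\delta,0,\delta$. Call $[-3\delta/2,-\delta/2]$ and $[\delta/2,3\delta/2]$ the *windows*.

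For $|t|\le3\delta/2$ we have $|t|\le2\Delta$. It is then optimal to take $y_l=1$ and $y_r=0$, which leaves $y_z$ unconstrained. The nodes $z$ and $o$ have the terms $\zeta ty_z$ and $-\mu ty_o$. Changing $y_z$ changes $C$ by at most $\delta A^+\le\zeta\delta/2$. Changing $y_o$ changes $C$ by at most $\delta A^-\le\mu\delta/2$.

Hence $(y_z,y_o)=(0,1)$ is optimal in the right window, and $(1,0)$ is optimal in the left window. By the equality cases of (7), in the window centered at $\xi\delta$ we have
$$\Phi_t(y)-\Phi_t(y^\circ(t))=e_{t-\xi\delta}^{\ell+\xi\eta}(y)+A(t-\xi\delta)^+.\tag{8}$$

We next show that $y^\circ(t)$ minimizes $\Phi_t$ outside the windows.

Let $t>3\delta/2$. As before, $y_o=1$ is optimal. If $y_z=0$, the part that depends on $y$ is $e_{t-\delta}^{\ell+\eta}(y)$, which is minimized at $\mathbf 1$ by (6). If $y_z=1$, both $e_t^\ell(y)$ and $C$ are minimized at $\mathbf 1$. The case $t<-3\delta/2$ is symmetric.

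Let $|t|<\delta/2$. For $(y_z,y_o)=(0,1)$, the part that depends on $y$ is again $e_{t-\delta}^{\ell+\eta}(y)$, and it is now minimized at $\mathbf 0$. Changing $y_o$ to $0$ adds $\sum_{a_v<0}\delta|a_v|(2y_v-1)$, which is also minimized at $\mathbf 0$. Symmetrically, $\mathbf 1$ is a minimizer whenever $y_z=1$.

It remains to compare $(y,y_z)=(\mathbf 0,0)$ with $(\mathbf 1,1)$. We omit the common terms of $l$ and $r$, and note that $\zeta\ge A+\mu$.

- For $t\ge0$, the first choice costs $0$ with $y_o=0$. The second costs at least $(\zeta-A-\mu)t\ge0$.
- For $t\le0$, the first choice costs at least $0$. The second costs $(\zeta-A-\mu)t\le0$ with $y_o=1$.

This proves that $y^\circ(t)$ is a minimizer outside the windows.

Put $\gamma_0=\int_{\mathbb R}(\Phi_t(y^\circ(t))+A't^+)\,dt$. Each of $\Phi_t(\mathbf 0)$ and $\Phi_t(\mathbf 1)$ is the minimum of eight explicit affine functions that do not depend on $\ell$. The integrand vanishes for large $|t|$. So $\gamma_0$ is independent of $\ell$ and computable in polynomial time. After subtracting $\gamma_0$, a trajectory pays the integral of $\Phi_t(y(t))-\Phi_t(y^\circ(t))$ and the cost of its departures.

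Remove the intervals $[\xi\delta-R,\xi\delta+R]$ from the two windows. Four *margins* remain, each of length $|V|R$. Let $B=\sum_vb_v\le|V|R^2$. Suppose $y$ differs from $y^\circ$ throughout the interior of some margin. By (6) and (8), replacing $y$ by $y^\circ$ there lowers the integral by at least $(|V|R)^2/2\ge B$. It adds at most one departure per node, so the cost does not increase.

We may therefore assume that $y$ takes the values $\mathbf 0,\mathbf 1,\mathbf 0,\mathbf 1$ at times $\theta_1<\theta_2<\theta_3<\theta_4$, one in each margin. By (8), the portion between $\theta_1$ and $\theta_2$ costs at least $\mathrm{opt}(\Sigma,\ell-\eta)$. The portion between $\theta_3$ and $\theta_4$ costs at least $\mathrm{opt}(\Sigma,\ell+\eta)$. Elsewhere the integrand is nonnegative, and every old node departs between $\theta_2$ and $\theta_3$. This gives the lower bound with $\gamma=\gamma_0+B$.

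For the upper bound, place confined trajectories around $-\delta$ and $\delta$, and follow $y^\circ$ elsewhere. ∎

### 3.3 The reductions

*Proof of Theorem 3.1:* We prove the lower bounds first.

**Step 1: Lower bounds in (a) and (b).** Represent true and false by $+1$ and $-1$. A *not-all-equal clause* is a triple of literals or constants, and is satisfied if its three values are not all equal. An ordinary clause $p_1\vee p_2\vee p_3$ holds exactly when some value of a new variable $w$ satisfies both $(p_1,p_2,w)$ and $(-w,p_3,-1)$.

It follows from [21] that deciding the truth of
$$Q_N\xi_N\cdots Q_1\xi_1\ \phi,$$
where $\phi$ is a conjunction of $q\ge1$ not-all-equal clauses, is PSPACE-hard. It is NP-hard if all quantifiers are existential.

Let $\Sigma_0$ have three base nodes for each clause and no arcs, with $a_v=1$ and $\beta_v=0$. It is pointwise optimal for each node $v$ to join at time $\ell_v$ and stay. Since $\sum_v\ell_v=0$, integration gives
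$$\mathrm{opt}(\Sigma_0,\ell)=-\tfrac12\sum_v\ell_v^2,$$
whatever the node capacities are.

For an assignment $\xi$, give the nodes of the clause $(p_1,p_2,p_3)$ the entries $p_1-p_2$, $p_2-p_3$, and $p_3-p_1$. This defines a vector
$$\ell(\xi)=\eta_0+\sum_{j=1}^N\xi_j\eta_j.$$
Each $\eta_j$ has sum zero, and $\sum_{j=0}^N|\eta_{j,v}|\le2$ for every $v$. So all signed partial sums of these vectors are admissible.

The squares of the three entries of a clause sum to $8$ if it is satisfied, and to $0$ otherwise. Hence $\mathrm{opt}(\Sigma_0,\ell(\xi))$ equals $\omega_0:=-4q$ if $\xi$ satisfies $\phi$, and is at least $\omega_0+4$ otherwise.

For $j=1,\dots,N$, construct $\Sigma_j$ from $\Sigma_{j-1}$ using $\eta_j$.

- If $Q_j$ is existential, use Lemma 3.3 and set $\omega_j=\omega_{j-1}+\gamma$.
- If $Q_j$ is universal, use Lemma 3.4 and set $\omega_j=2\omega_{j-1}+\gamma$.

By induction, for every choice of $\xi_{j+1},\dots,\xi_N$, the number
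$$\mathrm{opt}\Big(\Sigma_j,\ \eta_0+\sum_{i>j}\xi_i\eta_i\Big)-\omega_j$$
is zero if $Q_j\xi_j\cdots Q_1\xi_1\,\phi$ is true, and is at least $4$ otherwise.

For (a), give the base nodes capacity zero, and use the capacity $(R')^2$ in Lemma 3.3. Since $R$ only increases, the hypothesis of Lemma 3.4 always holds. For (b), all quantifiers are existential, and we make all node capacities infinite.

Each operation adds four nodes and multiplies $\sum_v|a_v|$ by at most a constant. Moreover,
$$R'=R+8+16\zeta A^+(|V|+1)R.$$
So all numbers have polynomial encoding length. Apply Lemma 3.2 to $(\Sigma_N,\eta_0)$. In the resulting network, $M(T)\ge\omega+\omega_N+4$ holds exactly when the formula is false. This proves both lower bounds.

**Step 2: Lower bound in (c).** Given even integers $w_0,\dots,w_N$, it is #P-hard to count the sign vectors $\xi$ with
$$D(\xi):=w_0+\sum_jw_j\xi_j\ge0,$$
since this is the problem of counting knapsack solutions.

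Let $\Sigma_0$ have two base nodes with $a_v=1$ and $\beta_v=b_v=0$, and an infinite arc that enforces $y_1\le y_2$. For $\ell=(\lambda,-\lambda)$, the three allowed states have values $0$, $-\lambda-t$, and $-2t$. Minimizing pointwise gives $\mathrm{opt}(\Sigma_0,\ell)=-(\lambda^+)^2$.

Put $L=2+\sum_{j=0}^N|w_j|$. Apply Lemma 3.4 with $\eta_j=(w_j,-w_j)/L$ for $j=1,\dots,N$. All node capacities remain zero. For $i\in\{0,1,2\}$ and $\ell=(w_0+i,-w_0-i)/L$, the optimum is a known constant minus $G_i/L^2$, where
$$G_i=\sum_\xi\big((D(\xi)+i)^+\big)^2.$$
Lemma 3.2 and binary search determine the integers $G_i$ with polynomially many queries. Since every $D(\xi)$ is even, the required count is $(G_2-2G_1+G_0)/2$.

**Step 3: Upper bound in (b).** With infinite node capacities, a cut of finite capacity has no departures. It is described by the vector $\alpha\in[0,T]^V$ of joining times. Its capacity is continuous in $\alpha$, and is a quadratic function on each polytope obtained by fixing the order of the $\alpha_v$ and the $t_i$.

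A rational quadratic function on a rational polytope has a minimizer of polynomial encoding length [23]. By Lemma 1.1, the statement $M(T)<K$ therefore has a certificate that can be checked in polynomial time.

**Step 4: Upper bound in (a).** Let $\Gamma$ consist of the times $t_i$, together with all times inside a piece at which two distinct affine functions $c_t(S)$ and $c_t(S')$ meet. Then $|\Gamma|=O(k4^n)$. Between consecutive points of $\Gamma$, the order of the values $c_t(S)$ is fixed.

On such an interval, replace a dynamic cut by the cheapest set that it uses there. The integral does not increase. A departure created at either end of the interval replaces a departure of the same node on that side of the chosen set. It costs no more, because node capacities at the ends are at most those inside.

So we may restrict to cuts that change only at points of $\Gamma$. By Lemma 1.1, $M(T)$ is the length of a shortest path in a layered graph with $k2^{O(n)}$ nodes. Its arc lengths can be generated in polynomial space.

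Shortest path length in a layered graph with binary rational lengths is computable by uniform circuits of polylogarithmic depth: clear denominators, and use repeated min-plus squaring. It is therefore computable in space polylogarithmic in the size of the graph [3]. Recomputing the bits of the graph whenever they are needed, we decide whether $M(T)\ge K$ in polynomial space. ∎

## References

[1] E. J. Anderson, P. Nash, and A. B. Philpott. A class of continuous network flow problems. *Mathematics of Operations Research*, 7(4):501–514, 1982.

[2] T. Bläsius, A. Feilhauer, and J. Westenfelder. Dynamic flows with time-dependent capacities. arXiv:2302.07657, 2023.

[3] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.*, 6(4):733–744, 1977.

[4] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26:64–75, 1983.

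[5] S. Chawla and K. Sheridan. Brief announcement: A special case of maximum flow over time with network changes. arXiv:2605.00277, 2026.

[6] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[7] M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23(4):619–635, 1976.

[8] L. Fleischer. Universally maximum flow with piecewise-constant capacities. Technical Report TR-98-02, Computational Optimization Research Center, Columbia University, 1998.

[9] L. R. Ford and D. R. Fulkerson. *Flows in Networks.* Princeton University Press, 1962.

[10] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.*, 18(1):30–55, 1989.

[11] M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *Proceedings of IPCO*, pages 212–227, 2017.

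[12] F. Granot, S. T. McCormick, M. Queyranne, and F. Tardella. Structural and algorithmic properties for parametric minimum cuts. *Mathematical Programming*, 135:337–367, 2012.

[13] S. Han, A. Gómez, and J.-S. Pang. On polynomial-time solvability of combinatorial Markov random fields. Preprint, 2022.

[14] B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25(1):36–62, 2000.

[15] S. Iwata. A fully combinatorial algorithm for submodular function minimization. *Journal of Combinatorial Theory, Series B*, 84:203–212, 2002.

[16] E. Minieka. Maximal, lexicographic, and dynamic network flows. *Operations Research*, 21:517–527, 1973.

[17] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM J. Comput.*, 28(4):1460–1509, 1999.

[18] R. G. Ogier. Minimum-delay routing in continuous-time dynamic networks with piecewise-constant capacities. *Networks*, 18:303–318, 1988.

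[19] A. B. Philpott. Continuous-time flows in networks. *Mathematics of Operations Research*, 15(4):640–661, 1990.

[20] M. Schlöter and M. Skutella. Fast and memory-efficient algorithms for evacuation problems. In *Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms*, pages 821–840, 2017.

[21] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proceedings of the 5th ACM Symposium on Theory of Computing*, pages 1–9, 1973.

[22] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

[23] S. A. Vavasis. Quadratic programming is in NP. *Information Processing Letters*, 36(2):73–77, 1990.

[24] W. L. Wilkinson. An algorithm for universal maximal dynamic flows in a network. *Operations Research*, 19:1602–1612, 1971.
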